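# A Note on the Robustness of Perturbed Best Response Dynamics in Symmetric Games

Claude

*Autonomous unpublished manuscript*

We study an isolated, fully mixed equilibrium of a single-population game with $n$ strategies. Hopkins (1999) showed that if the payoff matrix is definite, perturbed best response dynamics with small noise and positive definite adaptive dynamics all agree on its stability. We give a necessary and sufficient condition for this agreement. We then show that if $n\ge4$, in every game that is neither semidefinite nor a potential game, the choice of a deterministic payoff perturbation can produce return maps approximating any smooth orientation-preserving embedding of the $(n-2)$-ball. It suffices to alter the logit perturbation in an arbitrarily small neighborhood of the equilibrium. In these games even an equilibrium of index $-1$ is the small-noise limit of attractors for some perturbation. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

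*Key Words:* games; learning; mixed strategies; perturbed best response; index.

## 1. INTRODUCTION

A model of noisy learning requires a choice of noise, and one would like its predictions not to depend on that choice. This article determines when they do, near an isolated, fully mixed equilibrium of a symmetric game. The starting point is Proposition 1 of Hopkins (1999), which compares the perturbed best response ($\overline{BR}$) dynamics with the positive definite adaptive (*PDA*) dynamics. If the payoff matrix is negative definite on the tangent space of the simplex, the equilibrium is stable for both classes. If it is positive definite, the equilibrium is unstable for both once the noise is small.

Later work made the stability result global for negative semidefinite games (Hofbauer, 2000; Hofbauer and Sandholm, 2007). With two populations, stability can depend on the perturbation (Ellison and Fudenberg, 2000), and stability under all perturbations is tied to equivalence with a zero sum game (Hofbauer and Hopkins, 2005). So and Ma (2025) study a related uniform stability with many players.

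Two recent articles are closest to our linear analysis. Du (2026) proves that in generic symmetric games every equilibrium of index $+1$ is stable for some myopic adjustment dynamic. His construction multiplies payoffs by a matrix that need not be symmetric, so in general it yields neither a *PDA* nor a $\overline{BR}$ dynamic. Mahesh et al. (2026) ask when a symmetric positive definite metric changes stability in differentiable games. They show that a sink can be strictly destabilized exactly when the symmetric part of its Jacobian is indefinite, and they note obstructions coming from symmetry and from the determinant.

We call a game *flexible* if it is neither semidefinite nor a potential game. Proposition 1 replaces Hopkins' sufficient condition by a complete classification. In particular, a fully mixed equilibrium of index $+1$ in a flexible game can be made either stable or unstable by the choice of perturbation.

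Our main result, Proposition 2, goes beyond linearization. In *every* flexible game with $n\ge4$ strategies and an isolated, fully mixed equilibrium, the perturbation can be chosen so that, for all small noise levels, a return map near the equilibrium approximates any prescribed orientation-preserving embedding of the $(n-2)$-ball. No return map on the simplex has higher dimension. Andrade et al. (2021) proved a universality theorem for the replicator dynamics, in which the game and its size are adapted to the target system. Here the game is given in advance.

Finally, index $+1$ is a standard necessary condition for stability (Demichelis and Ritzberger, 2003). Proposition 3 shows that in these games the condition disappears if one asks only for an attractor whose distance from equilibrium is of the order of the noise. It also determines exactly which games admit such attractors.

## 2. PERTURBED BEST RESPONSE DYNAMICS

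A single population plays a game with an $n\times n$ payoff matrix $A$, where $n\geq 2$. Its state $x$ lies in the simplex $S_n$, whose tangent space $T=\{x\in\mathbb R^n:\sum x_i=0\}$ has dimension $d=n-1$. Gradients and Hessians are taken along $T$. Let $\Pi$ be the orthogonal projection onto $T$, and put
$$B=\Pi A|_T,\qquad B_s=\tfrac12(B+B^\top).$$
The game is *semidefinite* if $B_s$ is positive or negative semidefinite. It is a *potential game* if $B$ is symmetric.

Throughout, $q$ is an isolated, fully mixed equilibrium. Thus $\Pi Ax=B(x-q)$ and $B$ is invertible. The *index* of $q$ is $\iota=\operatorname{sign}\det(-B)$.

A *perturbation* is a $C^2$ function $v$ on the interior of $S_n$, with negative definite Hessian, such that $|\nabla v|\to\infty$ at the boundary. The entropy, which gives logit choice, is an example. The map $-\nabla v$ is a diffeomorphism from the interior of $S_n$ onto $T$ (see Rockafellar, 1970, Section 26). Call its inverse $\beta$. At noise level $\gamma>0$, the strategy $z$ maximizing $z\cdot Ax+\gamma v(z)$ is $\beta(B(x-q)/\gamma)$, so the $\overline{BR}$ dynamic is
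$$\dot x=\beta\big(B(x-q)/\gamma\big)-x. \tag{1}$$
With $Q_v=(-\nabla^2v)^{-1}$, its Jacobian at $x$ is
$$\frac1\gamma Q_v(z)B-I,\qquad z=\beta\big(B(x-q)/\gamma\big). \tag{2}$$
Rest points solve $B(x-q)+\gamma\nabla v(x)=0$. By the implicit function theorem, for small $\gamma$ there is exactly one rest point $q_\gamma$ in a fixed neighborhood of $q$, and $|q_\gamma-q|=O(\gamma)$. The meaning of "small $\gamma$" may always depend on $v$.

Smooth means $C^\infty$. An *$\varepsilon$-modification* of a smooth perturbation $v_0$ is a smooth perturbation $v$ such that $v-v_0$ vanishes outside the $\varepsilon$-ball about $q$ and has $C^1$ norm less than $\varepsilon$.

We construct modifications with a logarithmic cutoff. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For radii with $\log(R/r)\ge1$, put
$$\chi_{r,R}(\zeta)=\chi\!\left(\frac{\log(|\zeta|/r)}{\log(R/r)}\right),\qquad \chi_{r,R}(0)=1.$$
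Then $|\zeta||\nabla\chi_{r,R}|+|\zeta|^2\|\nabla^2\chi_{r,R}\|=O(1/\log(R/r))$. Hence, if $|g(\zeta)|\le c|\zeta|^2$ and $|\nabla g(\zeta)|\le c|\zeta|$ for $r\le|\zeta|\le R$, we have
$$\nabla^2(\chi_{r,R}\,g)=\chi_{r,R}\nabla^2g+O\big(c/\log(R/r)\big). \tag{3}$$

Any positive definite matrix can occur as $Q_v(q)$, as So and Ma (2025) also observe. We need to prescribe a whole nonlinear piece of $\beta$.

**LEMMA 1.** *Let $W:T\to\mathbb R$ be smooth, with positive definite Hessian, and equal outside a compact set to $\frac12u\cdot Qu$, where $Q$ is symmetric positive definite. Let $v_0$ be a smooth perturbation, $u_*=-\nabla v_0(q)$, $\varepsilon>0$, and $Z\subset T$ a bounded open ball. There are an $\varepsilon$-modification $v$ of $v_0$ and a number $\lambda>0$ such that the map $\beta$ associated with $v$ satisfies*
$$\beta(u_*+\lambda u)=q+\lambda\nabla W(u),\qquad \lambda|\nabla W(u)|<\varepsilon\qquad(u\in Z). \tag{4}$$

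*Proof.* Write $\zeta=z-q$ and $\ell(\zeta)=v_0(q)-u_*\cdot\zeta$. Set
$$v_1=\ell-\tfrac12\zeta\cdot Q^{-1}\zeta,\qquad v_2=v_0+\chi_{r^2,r}\,(v_1-v_0).$$
By (3), the Hessian of $v_2$ is within $O(1/|\log r|)$ of a convex combination of those of $v_0$ and $v_1$. For small $r$, therefore, $v_2$ is a perturbation. It equals $v_1$ for $|\zeta|\le r^2$ and $v_0$ for $|\zeta|\ge r$, and $\|v_2-v_0\|_{C^1}=O(r)$. Fix $r<\varepsilon$ so small that this norm is below $\varepsilon/2$.

The Hessian of $W$ is uniformly positive definite, so its convex conjugate $W^*$ is smooth with positive definite Hessian. The function $G(\zeta)=W^*(\zeta)-\frac12\zeta\cdot Q^{-1}\zeta$ has compact support. Put $v=v_2-\lambda^2G(\zeta/\lambda)$. For small $\lambda$, the last term is supported in the ball $|\zeta|<r^2$ and has $C^1$ norm $O(\lambda)$. On that ball $v=\ell-\lambda^2W^*(\zeta/\lambda)$, so $v$ is an $\varepsilon$-modification.

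Take $\lambda$ small enough that $\lambda|\nabla W|<r^2$ on $Z$. Since $\nabla W^*$ inverts $\nabla W$, we obtain $-\nabla v(q+\lambda\nabla W(u))=u_*+\lambda u$. ∎

Now define the coordinate $u$ by $B(x-q)=\gamma(u_*+\lambda u)$, and use the time $\tau=t/\gamma$. By (4), on $Z$ the dynamic (1) becomes
$$\frac{du}{d\tau}=B\nabla W(u)-\gamma\,(u+u_*/\lambda). \tag{5}$$

## 3. POSITIVE DEFINITE ADAPTIVE DYNAMICS IN FLEXIBLE GAMES

In our notation, a *PDA* dynamic is
$$\dot x=Q(x)B(x-q),$$
where $Q(x)$ is a symmetric positive definite operator on $T$, continuously differentiable on the interior of $S_n$. Its Jacobian at $q$ is $Q(q)B$.

Every smooth perturbation defines a *PDA* dynamic through $Q=Q_v$ (Hopkins, 1999; see also Mertikopoulos and Sandholm, 2018). For the perturbation of Lemma 1, differentiating (4) gives $Q_v(q+\lambda\nabla W(u))=\nabla^2W(u)$. The substitution $x=q+\lambda\nabla W(u)$ therefore turns this *PDA* dynamic into
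$$\dot u=B\nabla W(u), \tag{6}$$
which is (5) with $\gamma=0$.

The rest of this section applies to any invertible operator $B$ on a Euclidean space $T$ of dimension $d$. For a subspace $E$, let $B_E$ be the operator on $E$ representing the restriction of the form $x\cdot By$.

**DEFINITION.** A subspace $E$ is *flexible* if $B_E$ is not symmetric and $x\cdot Bx$ takes both signs on $E$. A flexible plane with $\det B_E>0$ is *elliptic*. We call $B$, or the game, flexible if $T$ is.

Both properties survive small changes of $E$. There is also a simple test: $E$ is flexible if it contains vectors $x,w$ with
$$x\cdot Bx=0,\qquad |w\cdot Bx|\ne|x\cdot Bw|. \tag{7}$$
Indeed, $B_E$ is then not symmetric, and $(x+tw)\cdot B(x+tw)$ changes sign at $t=0$.

Write $E'=(BE)^\perp$. If $B_E$ is invertible, then $T=E\oplus E'$, and the form is block triangular in an adapted basis. Hence
$$\operatorname{sign}\det B=\operatorname{sign}\det B_E\cdot\operatorname{sign}\det B_{E'}. \tag{8}$$
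In this situation, take symmetric positive definite operators $Q_1$ on $E$ and $Q_2$ on $E'$, and extend each by zero on the orthogonal complement of its domain. Then $Q=Q_1+Q_2$ is positive definite. Since $Q_2B$ vanishes on $E$, the operator $QB$ preserves $E$ and acts there as $Q_1B_E$. On $T/E\cong E'$ it acts as $Q_2B_{E'}$. Counting multiplicities,
$$\operatorname{spec}(QB)=\operatorname{spec}(Q_1B_E)\cup\operatorname{spec}(Q_2B_{E'}). \tag{9}$$

**LEMMA 2.** *Let $B$ be invertible and flexible, let $d\ge3$, and let $s\in\{+1,-1\}$.*

*(a) There is a vector $p$, lying in an elliptic plane, such that $p\cdot Bp$ has sign $s$ and $(Bp)^\perp$ is flexible.*

*(b) If $d\ge4$, there is a flexible plane $E$ such that $\det B_E$ has sign $s$ and $E'$ is flexible.*

*Proof.* Call $x$ *null* if $x\cdot Bx=0$. We first find a null $x$ for which $Bx$ and $B^\top x$ are linearly independent. If there is none, every nonzero null vector is an eigenvector of $\Gamma=B^{-1}B^\top$.

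As $B_s$ is indefinite, there are null vectors $e_1,e_2$ with $e_1\cdot B_se_2=1$. The subspace $U=\{w:w\cdot B_se_1=w\cdot B_se_2=0\}$ is a nonzero complement of their span. For $w\in U$, the vectors
$$e_1+tw-\tfrac12t^2(w\cdot B_sw)\,e_2\qquad(t\in\mathbb R)$$
are null and nonzero. Their eigenvalue is continuous in $t$, and hence constant. Differentiating at $t=0$ puts $w$ in the same eigenspace as $e_1$. The same argument applies to $e_2$. Since $U\ne\{0\}$, it follows that $\Gamma$ is scalar. Then $B^\top=\pm B$, contradicting flexibility. So the required $x$ exists.

(a) The hyperplane $(Bx)^\perp$ contains $x$ and a vector $w$ with $x\cdot Bw\ne0$. It is flexible by (7). Choose $y$ with $y\cdot Bx=-1$ and $x\cdot By=2$. The plane spanned by $x,y$ is flexible by (7), and the form has determinant $2$ in this basis, so the plane is elliptic. Both conclusions persist when $x$ is replaced by a nearby $p$. Since $(B+B^\top)x\ne0$, we can give $p\cdot Bp$ either sign.

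(b) The hyperplane $\{y:x\cdot By=0\}$ has dimension at least three. Choose $y$ in it with $y\cdot Bx\ne0$ and $y\notin\operatorname{span}(x,\Gamma x)$. Then $E=\operatorname{span}(x,y)$ is flexible by (7), and $x\in E'$.

As $x$ and $\Gamma x$ are independent, our choice of $y$ gives $\Gamma x\notin E$, that is, $B^\top x\notin BE$. So some $w\in E'$ has $x\cdot Bw\ne0$, while $w\cdot Bx=0$. Thus $E'$ is flexible too. Finally, move $y$ slightly so that the determinant $-(x\cdot By)(y\cdot Bx)$ has sign $s$. ∎

The next lemma is a real counterpart of results of Furtado and Johnson (2001) on the spectra of congruent complex matrices.

**LEMMA 3.** *Let $B$ be invertible and flexible. Let $\mu_1,\dots,\mu_d$ be a list of nonzero complex numbers, invariant under conjugation, whose product has the sign of $\det B$. Then the list is the spectrum of $QB$ for some symmetric positive definite $Q$.*

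*Proof.* Flexibility requires $d\ge2$. If $d=2$, choose $e_1,e_2$ with $e_1\cdot Be_1=1$ and $e_2\cdot Be_2=-1$. Put $Q=s_1e_1e_1^\top+s_2e_2e_2^\top$ with $s_1,s_2>0$. Then
$$\operatorname{tr}QB=s_1-s_2,\qquad \det QB=c\,s_1s_2\det B$$
for a constant $c>0$. Every trace can thus be combined with every determinant of the right sign.

We continue by induction. If $d\ge3$ is odd, the list has a real member $\mu$. Let $E$ be spanned by a vector from Lemma 2(a) with $s=\operatorname{sign}\mu$. If $d\ge4$ is even, select two real members or a conjugate pair, and take $E$ from Lemma 2(b) with $s$ the sign of their product. In either case, some $Q_1$ gives $Q_1B_E$ the selected eigenvalues. By (8), the induction hypothesis applies to $B_{E'}$ and the rest of the list. Now use (9). ∎

## 4. RESULTS

We begin with the stability of the equilibrium itself. A rest point is *linearly unstable* if its Jacobian has an eigenvalue with positive real part. Parts (a) and (b) below rest on familiar arguments. For (a), compare Hofbauer and Sandholm (2007) and Carlson's (1968) criterion for $H$-stability. Part (c) shows that those arguments exhaust the cases of agreement.

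**PROPOSITION 1.** *Let $q$ be an isolated, fully mixed equilibrium. Exactly one of the following cases holds.*

*(a) $B_s$ is negative semidefinite. Then, for every perturbation, $q_\gamma$ is asymptotically stable for all small $\gamma$. Moreover, $q$ is asymptotically stable for every PDA dynamic if and only if $B_K=0$, where $K=\ker B_s$.*

*(b) $B_s$ is not negative semidefinite, and either the game is not flexible or $\iota=-1$. Then $q$ is linearly unstable for every PDA dynamic. For every perturbation, $q_\gamma$ is linearly unstable for all small $\gamma$.*

*(c) The game is flexible and $\iota=+1$. Then, for each $\varepsilon>0$, every smooth perturbation has an $\varepsilon$-modification $v$ such that $q_\gamma$ is asymptotically stable for all small $\gamma$ and $q$ is asymptotically stable for the PDA dynamic $Q_v$. It has another $\varepsilon$-modification for which both are linearly unstable.*

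*Proof.* The three cases are exclusive and exhaustive by definition. Let $Q$ be symmetric positive definite.

(a) If $QBw=\mu w$ with $w=w_1+iw_2\ne0$, then
$$w^*Bw=\mu\,w^*Q^{-1}w.$$
The real part of the left side is $w_1\cdot B_sw_1+w_2\cdot B_sw_2\le0$. So $\operatorname{Re}\mu\le0$, and the eigenvalues of (2) have real part at most $-1$.

If $\operatorname{Re}\mu=0$, then $w_1,w_2\in K$. When $B_K=0$, this forces $\mu=0$, which is impossible because $QB$ is invertible. When $B_K\ne0$, it is skew, so $K$ contains a plane $E$ with $B_E$ skew and invertible. Take a constant $Q=Q_1+Q_2$ as in (9). Then $Q_1B_E$ has zero trace and positive determinant, and the *PDA* dynamic has periodic orbits arbitrarily near $q$.

(b) There are three possibilities. If $B_s$ is positive semidefinite and nonzero, then $\operatorname{tr}QB=\operatorname{tr}QB_s>0$. If $B$ is symmetric with a positive eigenvalue, then $Q^{1/2}BQ^{1/2}$, which is similar to $QB$, has a positive eigenvalue. If $\iota=-1$, then $\det(\mu I-QB)$ is negative at $\mu=0$ and has a positive root. In each case $QB$ has an eigenvalue with positive real part. The assertion about $q_\gamma$ follows from (2), since $Q_v(q_\gamma)\to Q_v(q)$.

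(c) Apply Lemma 3 to the lists $(-1,\dots,-1)$ and $(1,1,-1,\dots,-1)$. For each resulting $Q$, Lemma 1 with $W=\frac12u\cdot Qu$ and $0\in Z$ gives an $\varepsilon$-modification with $Q_v(q)=Q$. Use (2) again. ∎

Thus all *PDA* dynamics and all small-noise $\overline{BR}$ dynamics agree on asymptotic stability exactly in case (b), and in case (a) with $B_K=0$.

We turn to the nonlinear behavior of (6). The difficulty is that $W$ must be convex. The next lemma shows that an elliptic plane removes the force of this restriction, because a periodic motion can be reversed by following it forward. This idea, and the enlargement of a cone of vector fields used to exploit it, come from geometric control theory (Jurdjevic and Kupka, 1981; Agrachev and Sachkov, 2004, Chapter 8). We write $\exp(tX)$ for the flow of a vector field $X$.

**LEMMA 4.** *Let $M$ be an invertible operator on a Euclidean space $H$, and suppose $H$ contains a plane that is elliptic for $M$. Let $D$ be the closed unit ball of $H$, and $f:D\to H$ a smooth orientation-preserving embedding. For every $k$, the map $f$ is a limit in $C^k(D)$ of maps*
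$$\exp(M\nabla g_N)\circ\dots\circ\exp(M\nabla g_1), \tag{10}$$
*where each $g_j:H\to\mathbb R$ is smooth and convex with bounded Hessian.*

*Proof.* Give smooth maps and vector fields on $H$ the topology of convergence of all derivatives on compact sets. The closure $\mathcal S$ of the maps (10) is closed under composition. Let $\mathcal L$ be the set of smooth, globally Lipschitz fields $X$ such that $\exp(tX)\in\mathcal S$ for all $t\ge0$. The product formula
$$\exp(t(X_1+X_2))=\lim_{j\to\infty}\big(\exp(tX_1/j)\circ\exp(tX_2/j)\big)^j$$
shows that $\mathcal L$ is a convex cone. By smooth dependence of solutions, $\mathcal L$ contains every globally Lipschitz limit of its members. We enlarge the known part of $\mathcal L$ in three steps.

*Step 1: removing convexity.* On an elliptic plane $E$, Lemma 3 gives a symmetric positive definite $P$ such that $PM_E$ has eigenvalues $\pm i$. Extend $P$ by zero on $E^\perp$. Then $MP$ has rank two and nonzero eigenvalues $\pm i$, so $e^{2\pi MP}=I$. The linear field $MP$ belongs to $\mathcal L$, being $M\nabla(\frac12Y\cdot PY)$. By periodicity, so does $-MP$.

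Ellipticity is an open condition, so finitely many elliptic planes span $H$. Adding the corresponding operators gives a positive definite $P_*$ with $-MP_*\in\mathcal L$. If $g$ is any smooth function with bounded Hessian, then $g+\frac c2Y\cdot P_*Y$ is convex for large $c$. Hence
$$M\nabla g=M\nabla\big(g+\tfrac c2Y\cdot P_*Y\big)-cMP_*Y\in\mathcal L.$$

*Step 2: linear maps.* The invertible linear maps that lie in $\mathcal S$ together with their inverses form a closed subgroup of $GL(H)$. By Step 1, its Lie algebra contains $MP$ for every symmetric $P$. Modulo these operators,
$$[Maa^\top,Mbb^\top]\equiv\tfrac12\big(a\cdot(M+M^\top)b\big)\,M(ab^\top-ba^\top).$$
Since $M+M^\top\ne0$, the coefficient is nonzero for a dense set of pairs $(a,b)$. The Lie algebra therefore also contains $M$ times every skew operator. As $M$ is invertible, it contains all operators. So $\mathcal S$ contains every linear map of positive determinant, and $\mathcal L$ is invariant under conjugation by such maps.

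*Step 3: arbitrary fields.* Choose $a_0$ with $a_0\cdot Ma_0=1$. Let $\phi:\mathbb R\to\mathbb R$ be smooth with bounded derivative. By Step 1, the field $\phi(a_0\cdot Y)Ma_0$ is in $\mathcal L$.

If $a\cdot b=1$, there is an invertible linear map sending $Ma_0$ to $b$ and $a_0^\perp$ onto $a^\perp$. Its determinant can be made positive because $\dim H\ge2$. Conjugating by it shows that $\phi(a\cdot Y)b\in\mathcal L$. For fixed $a\ne0$, such vectors $b$ span $H$, and $\phi$ may be replaced by $-\phi$. Hence $\phi(a\cdot Y)b\in\mathcal L$ for all $b$.

In particular, $\mathcal L$ contains all trigonometric polynomial fields. By Fourier expansion on larger and larger cubes, it contains all smooth fields of compact support.

To finish, we use the disk theorem: every smooth orientation-preserving embedding $D\to H$ is the restriction of the time-one map of a smooth, compactly supported, time-dependent field (Hirsch, 1976, Chapter 8, Theorem 3.1). Freezing that field on short time intervals approximates its time-one map by compositions of flows from $\mathcal L$. So the time-one map is in $\mathcal S$. ∎

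From now on, $D$ is the closed unit ball of $\mathbb R^{n-2}$. Say that a dynamic has the *return map* $F:D\to\mathbb R^{n-2}$ if there is a smooth embedding $\psi$, of an open ball containing $D\cup F(D)$ into $S_n$, with two properties. Its image is transverse to the flow, and for $Y\in D$ the solution from $\psi(Y)$ first returns to this image at $\psi(F(Y))$. The return map lies *within distance $r$ of $q$* if all these orbit segments do. Measuring the richness of a class of systems by its rescaled return maps follows the approach of Turaev (2015).

**PROPOSITION 2.** *Let $q$ be an isolated, fully mixed equilibrium, of either index, in a flexible game with $n\ge4$ strategies. Let $v_0$ be a smooth perturbation, $f:D\to\mathbb R^{n-2}$ a smooth orientation-preserving embedding, $k\ge1$, and $\varepsilon>0$.*

*There are an $\varepsilon$-modification $v$ of $v_0$ and constants $C,\gamma_0>0$ such that, for every $0<\gamma<\gamma_0$, the $\overline{BR}$ dynamic has a return map $F_\gamma$ within distance $C\gamma$ of $q$ satisfying*
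$$\|F_\gamma-f\|_{C^k(D)}<\varepsilon.$$
*The PDA dynamic $Q_v$ has a return map within distance $\varepsilon$ of $q$ satisfying the same inequality.*

*Proof.* We build $W$ so that (6) has the desired return map. We start from a quadratic function with a periodic orbit and alter it in a thin tube around a short arc of that orbit.

*Step 1: the periodic orbit.* Take $p$ from Lemma 2(a), with $s=\operatorname{sign}\det B$. Put $H=(Bp)^\perp$ and $M=B_H$, and identify $H$ isometrically with $\mathbb R^{n-2}$. The operator $M$ is flexible, and $\det M>0$ by (8). If $n=4$, then $H$ is itself an elliptic plane. If $n>4$, it contains one by Lemma 2(a) applied to $M$. So Lemma 4 applies to $M$.

The vector $p$ lies in an elliptic plane $E$. By Lemma 3 and the construction preceding (9), there is a symmetric positive definite $Q$ such that $QB$ preserves $E$ and has eigenvalues $\pm i$ there. Set
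$$L=BQ=Q^{-1}(QB)Q,\qquad u_0=Q^{-1}p.$$
The orbit $e^{\theta L}u_0$ of $\dot u=Lu$ is an ellipse with least period $2\pi$. Its velocity at $u_0$ is $Bp$, which is normal to $H$.

Let $\Sigma$ be a small open ball about $u_0$ in $u_0+H$, whose closure is transverse to this linear flow and meets the ellipse only at $u_0$. Let $\mathcal P$ be the first return map, defined near $0$ in the coordinate $y=u-u_0$. Then $\mathcal P(0)=0$. The derivative $\Lambda=D\mathcal P(0)$ is the map induced by $e^{2\pi L}$ modulo its fixed vector $Bp$. Thus $\det\Lambda=\det e^{2\pi L}>0$.

The formula $u=e^{\theta L}(u_0+y)$, with $y\in H$, defines coordinates $(\theta,y)$ on a box about $u_0$. In them the linear flow is $\dot\theta=1$, $\dot y=0$. Let $J(u):T\to H$ be the derivative of $y$ with respect to $u$. At $u_0$ it is the orthogonal projection, so we may assume $\|J\|\le2$ on the box. Let $M(\theta)$ be the value of $JBJ^\top$ at the point $(\theta,0)$. Then $M(0)=M$.

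*Step 2: the motion in the tube.* Apply Lemma 4 to $\Lambda^{-1}f$. This gives convex functions $g_1,\dots,g_N$ with bounded Hessians, whose composite map $\Phi$ in (10) satisfies $\|\Lambda\Phi-f\|_{C^k(D)}<\varepsilon$.

Choose smooth functions $\rho_j\ge0$ of integral one, supported in disjoint successive compact subintervals of $(0,1)$. For small $\sigma>0$, put
$$g(\theta,Y)=\frac1\sigma\sum_{j=1}^N\rho_j(\theta/\sigma)\,g_j(Y).$$
Let $\Phi_0$ be the solution map, from $\theta=0$ to $\theta=\sigma$, of
$$\frac{dY}{d\theta}=M(\theta)\nabla_Yg(\theta,Y). \tag{11}$$
In the time $\theta/\sigma$, this equation depends smoothly on $\sigma$, and at $\sigma=0$ its time-one map is $\Phi$. Fix $\sigma$ so small that the arc $0\le\theta\le\sigma$ of the ellipse lies in the box and
$$\|\Lambda\Phi_0-f\|_{C^k(D)}<\varepsilon. \tag{12}$$

Now replace $g$ by $\chi_{R,R^2}(Y)\,g$. For large $R$, this does not affect the solutions starting in $D$. The new $g$ has compact support in $(0,\sigma)\times H$. Each $g_j$ has bounded Hessian, so (3) applies with a constant $c$ independent of $R$. By convexity of the $g_j$, we may take $R$ so large that
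$$\nabla_Y^2g\ge-\frac\kappa8I, \tag{13}$$
where $\kappa$ is the least eigenvalue of $Q$.

*Step 3: the convex function.* For small $\delta>0$, define
$$h_\delta(u)=\delta^2g\big(\theta(u),y(u)/\delta\big),\qquad W(u)=\tfrac12u\cdot Qu+h_\delta(u).$$
The function $h_\delta$ has compact support in the box and is extended by zero. We have
$$\nabla h_\delta=\delta J^\top\nabla_Yg+\delta^2(\partial_\theta g)\nabla\theta,\qquad \nabla^2h_\delta=J^\top(\nabla_Y^2g)J+O(\delta),$$
with a uniform error. By (13), $\nabla^2W\ge(\kappa/2-O(\delta))I$. Hence $W$ satisfies the hypothesis of Lemma 1 for small $\delta$.

In the coordinates $\theta$ and $Y=y/\delta$, equation (6) reads
$$\dot\theta=1+\nabla\theta\cdot B\nabla h_\delta,\qquad \dot Y=JBJ^\top\nabla_Yg+\delta(\partial_\theta g)\,JB\nabla\theta,$$
where $J$ and $\nabla\theta$ are evaluated at $(\theta,\delta Y)$. The right sides are smooth in $(\theta,Y,\delta)$, including at $\delta=0$, where they reduce to $\dot\theta=1$ and (11). The transition map $\Phi_\delta$ from $\theta=0$ to $\theta=\sigma$ therefore converges to $\Phi_0$ in $C^k(D)$.

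Consider a solution starting at $u_0+\delta Y$ with $Y\in D$. At $\theta=\sigma$ it lies on the linear orbit through $u_0+\delta\Phi_\delta(Y)$. Until its return to $\Sigma$, that orbit stays within $O(\delta)$ of the arc $\sigma\le\theta\le2\pi$ of the ellipse. The support of $h_\delta$ lies within $O(\delta)$ of a fixed compact arc disjoint from this one. For small $\delta$, the solution thus follows the linear orbit back to $\Sigma$, and it meets the closure of $\Sigma$ only at departure and return. Also, $h_\delta$ vanishes near that closure, so transversality is preserved.

In the coordinate $Y$, the first return map of (6) is consequently
$$F(Y)=\delta^{-1}\mathcal P\big(\delta\,\Phi_\delta(Y)\big).$$
It converges to $\Lambda\Phi_0$ in $C^k(D)$ as $\delta\to0$. By (12), we can fix $\delta$ with $\|F-f\|_{C^k(D)}<\varepsilon$.

*Step 4: the perturbation.* Apply Lemma 1 with a ball $Z$ containing the closure of $\Sigma$ and all these orbit segments. On $Z$ the *PDA* dynamic $Q_v$ is conjugate to (6), which proves the last assertion.

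The function $W$ and the number $\lambda$ are now fixed, and (5) depends smoothly on $\gamma$. By transversality, its first return map $F_\gamma$ is defined on $D$ for small $\gamma$ and converges to $F$ in $C^k(D)$. Its orbit segments remain in $Z$. Since $x-q=\gamma B^{-1}(u_*+\lambda u)$, they lie within $C\gamma$ of $q$ for a constant $C$. ∎

Any behavior of such an embedding that survives small $C^k$ changes therefore occurs in the given game. For example, $f$ may have any finite number of attracting fixed points. It may also have Plykin's (1974) hyperbolic strange attractor, with extra contracting directions if $n>4$.

This suggests a weaker question than the stability of $q_\gamma$. By an *attractor* we mean a nonempty, compact, invariant, asymptotically stable set. Call $q$ *approximately stable* under $v$ if there is a constant $C$ such that, for all small $\gamma$, the dynamic (1) has an attractor contained in the ball of radius $C\gamma$ about $q$.

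**PROPOSITION 3.** *An isolated, fully mixed equilibrium is approximately stable under some perturbation if and only if*

*(i) $B_s$ is negative semidefinite, or*

*(ii) the game is flexible, and either $\iota=+1$ or $n\ge4$.*

*In these cases, for every $\varepsilon>0$, the perturbation can be taken to be an $\varepsilon$-modification of any given smooth perturbation.*

*Proof.* Under (i), or under (ii) with $\iota=+1$, Proposition 1 provides the attractor $\{q_\gamma\}$. In a flexible game with $n\ge4$, apply Proposition 2 with $f(Y)=Y/2$, $k=1$, and $\varepsilon<1/4$. Then $F_\gamma$ is a contraction of $D$ into its interior. Its fixed point gives an attracting periodic orbit.

Conversely, suppose that neither condition holds, but that for all small $\gamma$ there is an attractor $\mathcal A$ within $C\gamma$ of $q$. There are three cases.

First, let $B_s$ be positive semidefinite and nonzero. For $|x-q|\le(C+1)\gamma$, the point $z$ in (2) stays in a compact subset of the interior of $S_n$ that does not depend on $\gamma$. The divergence of (1), which is $\operatorname{tr}(Q_v(z)B_s)/\gamma-d$, is therefore at least $1$ on this ball for small $\gamma$. But $\mathcal A$ has a forward invariant open neighborhood inside the ball. The volume of its forward images would grow without bound, a contradiction.

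Second, let $B$ be symmetric with a positive eigenvalue. Put $V(x)=\frac12(x-q)\cdot B(x-q)+\gamma v(x)$. Along (1), concavity gives
$$\dot V=\gamma\big(\nabla v(x)-\nabla v(z)\big)\cdot(z-x)\ge0.$$
Every point near $\mathcal A$ is attracted to it, so a maximizer of $V$ on $\mathcal A$ is a local maximizer of $V$. This is impossible for small $\gamma$, because $\nabla^2V=B+\gamma\nabla^2v$ has a positive eigenvalue throughout a fixed neighborhood of $q$.

Third, let $n=3$ and $\iota=-1$. An attractor has a smooth Lyapunov function on its basin that vanishes exactly on the attractor and has negative derivative along the flow elsewhere (Wilson, 1969). A small positive level set yields a simple closed curve near $q$ transverse to (1). The field has winding number $+1$ on such a curve. The only rest point it can enclose is $q_\gamma$, where the determinant of (2) is negative for small $\gamma$. The winding number is therefore $0$ or $-1$, a contradiction. ∎

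The following family illustrates the results:
$$A=\begin{pmatrix}0&a&-1&0\\0&0&a&-1\\-1&0&0&a\\a&-1&0&0\end{pmatrix},\qquad a\ne-1.$$
The uniform strategy $q$ is an isolated equilibrium. The eigenvalues of $B$ are $1\pm ia$ and $-1-a$, and those of $B_s$ are $1$, $1$, and $-1-a$. For the entropy, $Q_v(q)=I/4$, so $q$ is unstable under the replicator dynamics and under logit dynamics with small noise.

If $a<-1$, the game is positive definite and Hopkins' result extends this instability to all perturbations. If $a=0$, it is a potential game, and $q$ is not even approximately stable under any perturbation. For every other $a>-1$, however close to zero, the game is flexible and $\iota=+1$. One modification of the entropy then stabilizes the equilibrium, while another produces a strange attractor beside it. For the same values of $a$, the game $-A$ is flexible with $\iota=-1$. There $q_\gamma$ is unstable at small noise for every perturbation, yet some perturbation has attracting cycles that shrink to $q$ as the noise vanishes.

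## 5. CONCLUSION

Near an isolated, fully mixed equilibrium of a single-population game, three features of payoffs constrain small-noise learning independently of the perturbation: semidefiniteness, the existence of a potential, and the index. With four or more strategies and neither of the first two features, the index still restricts the linearization at the rest point. It does not restrict the return maps that can be approximated nearby.

These conclusions are local. The modifications are small in value and slope, but generally not in curvature, and we do not claim that the resulting attractors have basins of a size independent of the noise. We have also used the full class of deterministic perturbations considered by Hopkins (1999). Those arising from additive random payoff shocks form a smaller class (Hofbauer and Sandholm, 2002), and the corresponding classification for that class is not settled here.
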